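# OPTIMAL AGGREGATION OF CLASSIFIERS WITHOUT ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive classifiers with fast rates are usually obtained from a margin condition and from entropy bounds on classes of sets. We replace the entropy bounds by a condition that is also necessary: some rule in a given countable list learns the Bayes set when its labels are flipped independently with probability 1/3. One penalized classifier then adapts to the rule, to its learning curve and to the margin, with no logarithmic loss. Its rate is an explicit integral, which is shown to be optimal for all margin functions and all regular learning curves. For margin parameter $\kappa>1$ and complexity $\rho<1$, it suffices that some rule learns from noiseless labels.

*Key words and phrases.* Classification, aggregation, margin, learning curve, oracle inequality, optimal rates.

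## 1. Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $\mathbf R^d\times\{0,1\}$ and unknown law $\pi$. Write $P_X$ for the law of $X$, $\eta(x)=P(Y=1|X=x)$ and $h(x)=|2\eta(x)-1|$. A classifier is identified with the Borel set $G$ on which it predicts 1. The error $R(G)=P(Y\ne I(X\in G))$ is smallest for $G^*=\{\eta\ge1/2\}$, and we put
$$d(G,G^*)=R(G)-R(G^*)=\int_{G\triangle G^*}h\,dP_X,\qquad d_\triangle(G,G')=P_X(G\triangle G').$$
The empirical error on the first $m$ observations is $R_m$, and $d_{\triangle,e}$ is the empirical version of $d_\triangle$ based on $X_1,\dots,X_n$.

Since Mammen and Tsybakov (1999), rates have been described by two parameters. The first is the exponent $\kappa\ge1$ in the margin assumption

**(A1)** $d(G,G^*)\ge c_0\,d_\triangle^\kappa(G,G^*)$ for all Borel sets $G$, where $c_0>0$.

The second is the *complexity bound* $\rho$ of a class containing $G^*$. This means that the entropy with bracketing of the class for $d_\triangle$ satisfies $\mathcal H_B(\delta)\le A\delta^{-\rho}$ for $0<\delta\le1$.

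Theorem 3 of Tsybakov (2004) aggregates empirical risk minimizers (ERM) over polynomially many nested nets with known complexity bounds $\rho_j\in(0,1)$. On the $j$th class it attains the rate $(\log^4n/n)^{\kappa/(2\kappa+\rho_j-1)}$. The logarithm was removed by Koltchinskii (2006) and Lecué (2007), and Blanchard and Massart (2006) showed that hold-out selection adapts to the margin. Values $\rho\ge1$ were studied by Audibert (2004), Tsybakov and van de Geer (2005) and Han (2021). For a class of VC dimension $V$ and $\kappa>1$, the exact rate $(V/n)^{\kappa/(2\kappa-1)}$ was obtained recently by Hanneke, Wang and Xu (2026).

These results need either classes of sets of controlled size, or candidate classifiers one of which is already optimal for the true margin. The reduction of Hopkins, Kane, Lovett and Mahajan (2024) needs neither, since it starts from an arbitrary rule for noiseless labels. However, it turns a noiseless rate $n^{-1/(1+\rho)}$ into the slow rate $n^{-1/(3+\rho)}$, with no margin assumption.

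This paper shows that the optimal fast rates can be obtained adaptively from arbitrary rules. There are three contributions.

1. We prove an oracle inequality that holds with no assumption on $\pi$ or on the rules (Theorem 3). It gives Tsybakov's theorem without the logarithm, without nestedness and for unknown $\rho_j\in[0,\infty)$. Above all, it replaces the entropy assumption by a *necessary and sufficient* condition (Corollaries 1 and 2).
2. We find the optimal rate, up to absolute constants, for general margin functions and learning curves (Theorems 1 and 2). In particular, at $\rho=1$ and $\kappa>1$ it is exactly $n^{-1/2}\log n$.
3. For $\kappa>1$ and $0\le\rho<1$, we show that a noiseless rate $n^{-1/(1+\rho)}$ already yields the adaptive rate $n^{-\kappa/(2\kappa+\rho-1)}$ (Theorem 4).

## 2. Results for a known rule

A *rule* $\mathcal A$ takes a labeled sample of any size and a point $x$, and returns a label for $x$. Rules are assumed to be measurable.

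**DEFINITION 1.** Label $m$ independent points from $P_X$ by the indicator of $G$, flip each label independently with probability $\tau$, and train $\mathcal A$ on the result. The *learning curve* $\mathcal E_\tau(\mathcal A,G,m)$ is the probability that the prediction at a new point $X\sim P_X$ differs from $I(X\in G)$.

This is the noise model of Angluin and Laird (1988). We use only $\tau=1/3$ and $\tau=0$. The learning curve depends on $(G,P_X)$ and not on the actual noise in $\pi$.

Call $\varepsilon:(0,\infty)\to(0,1]$ *regular* if it equals 1 on $(0,1]$, is nonincreasing, tends to 0, and $m\varepsilon(m)$ is nondecreasing. Such a function is continuous.

**(B1) Assumption on the margin.** $P(h(X)\le t)\le\varphi(t)$ for $0<t<1$, where $\varphi:(0,1)\to[0,1]$ is nondecreasing.

**(B2) Assumption on the learning curve.** $\mathcal E_{1/3}(\mathcal A,G^*,m)\le A\varepsilon(m)$ for $1\le m\le n$, where $A\ge1$ and $\varepsilon$ is regular.

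We now construct the classifier. Let $n\ge2$ and $\ell=\lceil n/2\rceil$. Let $K$ be the largest integer with $2\cdot4^K\le n$, and set
$$s_k=2^k/\sqrt n,\qquad\text{so that}\quad 1/3<s_K<1 .$$
For $v\in\mathbf R^{2\ell}$ write $|v|=(2\ell)^{-1}\sum_i|v_i|$. Given points $x_1,\dots,x_{2\ell}$, write $y^G=(I(x_i\in G))_{i\le2\ell}$.

For $z\in\{0,1\}^{2\ell}$ and $0\le k\le K$, define a random vector $T_k^\tau(\mathcal A,z)$ as follows.

- Draw $2\cdot4^k$ indices without replacement. Call the first half $U$ and the second half $U'$.
- Attach to each drawn point $x_i$ the label $z_i$, flipped independently with probability $\tau$.
- Let the $i$th coordinate be the prediction at $x_i$ of $\mathcal A$ trained on $U$ if $i\notin U$, and trained on $U'$ if $i\in U$.

With $E'$ denoting expectation over the draws and flips, put
$$\hat{\mathcal E}_k^\tau(z)=E'|T_k^\tau(\mathcal A,z)-z|,\tag{1}$$
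$$r_k(y)=\min_{z\in\{0,1\}^{2\ell}}\big\{|y-z|+\hat{\mathcal E}_k^{1/3}(z)\big\},\qquad \operatorname{pen}(y)=40\sum_{k=0}^Ks_kr_k(y).\tag{2}$$

To classify a point $x$, take $(x_1,\dots,x_{2\ell})=(X_1,\dots,X_{2\ell-1},x)$, find
$$\hat B=\mathop{\rm arg\,min}_{B\subseteq\{x_1,\dots,x_{2\ell}\}}\big\{R_\ell(B)+\operatorname{pen}(y^B)\big\},\tag{3}$$
and predict $I(x\in\hat B)$. Ties are broken by a fixed lexicographic order on finite subsets of $\mathbf R^d$. The resulting classifier $\hat G_n$ uses only the data and the rule $\mathcal A$.

Define
$$\psi_n(\varphi,\varepsilon)=\varepsilon(n)+\int_0^1\min\{\varphi(t),\varepsilon(nt^2)\}\,dt .$$

**THEOREM 1.** *Under* (B1) *and* (B2), *for $n\ge2$,*
$$E\,d(\hat G_n,G^*)\le CA\,\psi_n(\varphi,\varepsilon),$$
*where $C$ is an absolute constant.*

The next result shows that this rate cannot be improved for any pair $(\varphi,\varepsilon)$.

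**THEOREM 2.** *For every regular $\varepsilon$ there are a law $P_X$ and a rule $\mathcal A$ with the following properties.*

(a) *$\mathcal E_{1/3}(\mathcal A,G,m)\le A_0\varepsilon(m)$ for all $G$ and $m$, where $A_0$ is an absolute constant.*

(b) *For every $\varphi$ and $n\ge2$,*
$$\inf_{\tilde G_n}\sup_\pi E\,d(\tilde G_n,G^*)\ge2^{-10}\psi_n(\varphi,\varepsilon).$$
*The infimum is over all classifiers, and the supremum is over laws with marginal $P_X$ that satisfy* (B1).

(c) *If $\varepsilon(m)=m^{-1/(1+\rho)}$ for $m\ge1$, with $\rho>0$, then the class of all Borel sets has complexity bound $\rho$ under $P_X$.*

Entropy bounds are one way of verifying (B2). The following fact is of a familiar type [cf. Han (2021)]. We include a short proof that covers all $\rho>0$.

**PROPOSITION 1.** *Let a class $\mathcal N$ satisfy $\mathcal H_B(\delta)\le A\delta^{-\rho}$ for $0<\delta\le1$, and let $\mathcal A$ be ERM over $\mathcal N$. Suppose that*
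$$E\inf_{G'\in\mathcal N}d_{\triangle,e}(G',G)\le an^{-1/(1+\rho)} .$$
*This holds if $\mathcal N$ is an $an^{-1/(1+\rho)}$-net, for $d_\triangle$ or $d_{\triangle,e}$, on a class containing $G$. Then*
$$\mathcal E_{1/3}(\mathcal A,G,m)\le(10+18A+7a)\,m^{-1/(1+\rho)},\qquad 1\le m\le n .$$

**REMARKS.** (i) For every $G$ and $u>0$,
$$u\,d_\triangle(G,G^*)\le d(G,G^*)+uP(h(X)<u).\tag{4}$$
Tsybakov (2004) requires (A1) only when $d_\triangle\le\varepsilon_0$. If $\varepsilon_0<1$, he also requires $P(h(X)\le u)\to0$ uniformly as $u\to0$. Taking $u$ in (4) with $P(h(X)<u)\le\varepsilon_0/2$ gives our form of (A1), with a smaller $c_0$.

(ii) Let $\kappa>1$ and $\alpha=1/(\kappa-1)$. Applying (A1) to $G=G^*\triangle\{h\le t\}$ gives
$$P(h(X)\le t)\le(t/c_0)^\alpha,\qquad t>0.\tag{5}$$
For $\kappa=1$ it gives $h(X)\ge c_0$ almost surely. Conversely, by (4), (B1) with $\varphi(t)=t^\alpha$ implies (A1) with $c_0=2^{-\kappa}$, and (B1) with $\varphi=0$ implies (A1) with $\kappa=c_0=1$.

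For these margins and $\varepsilon(m)=m^{-1/(1+\rho)}$, direct integration shows that $\psi_n$ is of order
$$v_n(\kappa,\rho)=\begin{cases}n^{-\kappa/(2\kappa+\rho-1)},&0\le\rho<1\ \text{ or }\ \kappa=1,\\ n^{-1/2}\log n,&\rho=1,\ \kappa>1,\\ n^{-1/(1+\rho)},&\rho>1.\end{cases}$$
By Theorem 2(c), the logarithm in the second line is unavoidable even under the entropy assumption, with the class and $P_X$ known.

## 3. Aggregation

Now let $\mathcal A_1,\mathcal A_2,\dots$ be a finite or countable list of rules, with weights $L_j\ge0$ such that $\sum_je^{-L_j}\le1$. The list may depend on $n$. Replace (1) by
$$\hat{\mathcal E}_k^\tau(z)=\min_j\big\{E'|T_k^\tau(\mathcal A_j,z)-z|+4^{-k}L_j\big\},\tag{6}$$
and let $G_n^*$ be the classifier given by (2) and (3). For a single rule with $L_1=0$ it equals $\hat G_n$. Put
$$\mathcal E_\tau(G,m)=\min_j\{\mathcal E_\tau(\mathcal A_j,G,m)+L_j/m\}.$$
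Both minima are attained, since $L_j\to\infty$ when the list is infinite.

**THEOREM 3.** *For every law $\pi$, every $n\ge2$, every Borel set $G$ and every $q\in\{0,\dots,K\}$,*
$$E\,R(G_n^*)-R(G)\le60\,s_q\,E\,d_\triangle(G_n^*,G)+40\sum_{k=q}^Ks_k\,\mathcal E_{1/3}(G,4^k).\tag{7}$$

The classifier does not depend on $q$. We may therefore choose $q$ according to the unknown margin, so that the first term on the right is absorbed.

**COROLLARY 1.** *Assume* (A1). *Suppose that for some $j$ and some $\rho\ge0$ we have $\mathcal E_{1/3}(\mathcal A_j,G^*,m)\le Am^{-1/(1+\rho)}$ for $1\le m\le n$. Then*
$$E\,d(G_n^*,G^*)\le C\big[v_n(\kappa,\rho)+(L_j/n)^{\kappa/(2\kappa-1)}\big],$$
*where $C$ depends only on $A,\rho,\kappa,c_0$.*

To recover the setting of Tsybakov (2004), let $\mathcal A_j$ be ERM over the $j$th of $N$ nets, and take $L_j=\log N$. Proposition 1 verifies the hypothesis. The second term is negligible when $\rho_j>0$ and $\log N=n^{o(1)}$, so the rate is $v_n(\kappa,\rho_j)$.

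The hypothesis on the learning curve cannot be weakened, in the following sense.

**COROLLARY 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be arbitrary families of pairs $(G,P_X)$, and let $\rho_j\ge0$. The following are equivalent.*

(a) *For each $j$, some rule $\mathcal A_j$ satisfies $\mathcal E_{1/3}(\mathcal A_j,G,m)=O(m^{-1/(1+\rho_j)})$ uniformly over $\mathcal F_j$.*

(b) *There is one sequence of classifiers whose expected excess risk is $O(v_n(\kappa,\rho_j))$ for all $j$, $\kappa\ge1$ and $c_0>0$, uniformly over the laws that satisfy* (A1) *and $(G^*,P_X)\in\mathcal F_j$.*

Indeed, (a) implies (b) by Corollary 1 with $L_j=\log(j(j+1))$. Conversely, flipping the labels of $G$ with probability $1/3$ gives a law with $G^*=G$ and $d=d_\triangle/3$. Hence (b) with $\kappa=1$ and $c_0=1/3$ implies (a).

We turn to rules that are only known to work without noise. Let $n\ge4$, take two disjoint subsamples of size $\lfloor n/2\rfloor$, and define $K$ and $s_k$ for that size. On the first subsample, for $q=0,\dots,K$, let $G^{(q)}$ be the classifier (3) with the penalty
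$$\operatorname{pen}_q(y)=200\sum_{k=q}^K(k-q+1)^2s_k\,\hat{\mathcal E}_k^0(y).\tag{8}$$
For $j\ge1$, let $\mathcal A_j'$ be the rule that ignores its sample and returns $G^{(k-j+1)}$ when the sample size is $4^k$. When this is undefined, it returns the empty set. Let $G_n^{**}$ be the aggregate of Theorem 3, computed on the second subsample from the rules $\mathcal A'_j$ with weights $L_j'=\log(j(j+1))$.

**THEOREM 4.** *Assume* (A1) *with $\kappa>1$. Suppose that for some $j$, $A\ge1$ and $0\le\rho<1$ we have $\mathcal E_0(\mathcal A_j,G^*,m)\le(A/m)^{1/(1+\rho)}$ for $1\le m\le n$. Then*
$$E\,d(G_n^{**},G^*)\le C\big[(A/n)^{\kappa/(2\kappa+\rho-1)}+(L_j/n)^{\kappa/(2\kappa-1)}\big],$$
*where $C$ depends only on $\rho,\kappa,c_0$.*

**REMARKS.** (i) For a class of VC dimension $V$, the rule of Haussler, Littlestone and Warmuth (1994) has $\mathcal E_0\le2V/m$. The case $\rho=0$ thus gives the rate of Hanneke, Wang and Xu (2026) in expectation, adaptively over countably many classes. It also covers partial concept classes, for which the same noiseless bound holds [Alon, Hanneke, Holzman and Moran (2021)].

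(ii) Theorem 4 fails for $\kappa=1$. Massart and Nédélec (2006) exhibit VC classes whose minimax risk under the condition $h\ge1/3$ is of order $n^{-1}\log n$.

(iii) Let $G^*$ be a planar convex body, and let $P_X$ be proportional to Lebesgue measure on $G^*$ and arbitrary elsewhere. The convex hull of $M$ uniform points misses on average a fraction at most $C(M+1)^{-2/3}$ of the body [Bárány and Larman (1988)]. With $p=P_X(G^*)$, the hull of the positive points therefore has $\mathcal E_0\le Cp(mp)^{-2/3}\le Cm^{-2/3}$. Theorem 4 gives the rate $n^{-2\kappa/(4\kappa-1)}$. Yet convex sets have infinite entropy at small scales as soon as $P_X$ has a nonatomic component on a circle.

## 4. Discussion

The first point is that $G_n^*$ does not select among the outputs of the rules, and it can be much better than all of them. The rule in Theorem 2 is a majority vote on each atom of $P_X$. With the threshold $1/2$ replaced by $0.6$ it still satisfies (B2), but it is inconsistent when $\eta=0.55$ on an atom. Theorem 1 applies to it nonetheless, because the rule is used only to measure how easily a labeling can be learned.

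The second point is why the penalty adapts to the margin. Each $r_k$ is 1-Lipschitz, so the levels $k<q$ together have Lipschitz constant at most $40s_q$. The margin absorbs their effect, and only the levels $k\ge q$ are paid for. A related cancellation underlies the square root penalty of Tsybakov and van de Geer (2005).

Several ingredients come from earlier work.

- Running a rule on all labelings of unlabeled points is the idea of Hopkins et al. (2024). The link between estimation rates and information is classical [Yang and Barron (1999)].
- Including the test point in the minimization is transduction [Vapnik (1998)], used in a similar form by Hanneke and Moran (2026).
- Information about a random split was used by Steinke and Zakynthinou (2020). Reference laws that depend on $\pi$ appear in Catoni (2007).
- Chaining of information terms is due to Audibert and Bousquet (2007), Asadi, Abbe and Verdú (2018) and Asadi and Abbe (2019).
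- Lemma 2 below uses the fact that very noisy regions have small mass, which also drives the argument of Hanneke, Wang and Xu (2026).

To our knowledge, the penalty (2) and the use of a rule trained on artificially flipped labels to build the chain are new.

The results have limitations. They bound expected risks, and evaluating (3) directly takes exponential time. Theorem 2 concerns a least favorable $P_X$, so particular classes may admit faster rates. Finally, our margin conditions concern all sets. Adaptation to a separate margin condition within each of several nonnested classes is impossible in general for selection procedures [Arlot and Bartlett (2011)].

## 5. Proofs of the theorems

We first symmetrize procedure (3), with either penalty (2) or (8). Let $Z=(Z_1,\dots,Z_{2\ell})$, where $Z_i=(X_i,Y_i)$ are i.i.d. with law $\pi$. Let $\sigma$ be uniform on $\{-1,1\}^\ell$ and independent of $Z$. The training set $\mathcal T$ contains $i$ if $\sigma_i=1$ and $i+\ell$ otherwise. Compute the penalty from $X_1,\dots,X_{2\ell}$, solve (3) with the empirical error taken over $\mathcal T$, and put $\hat y=y^{\hat B}$.

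The penalties are invariant under renumbering of the points. Hence, given $\sigma$, for each $i\notin\mathcal T$ the pair $(Z_i,\hat y_i)$ has the law of $((X,Y),I(X\in\hat G))$, where $\hat G$ is the classifier under study. For measurable $f$ with values in $[0,1]$ put
$$F_1(f)=E\frac1\ell\sum_{i\in\mathcal T}f(Z_i,\hat y_i),\qquad F_2(f)=E\frac1\ell\sum_{i\notin\mathcal T}f(Z_i,\hat y_i),\qquad \Gamma=\sup_f|F_2(f)-F_1(f)| .$$
Then $F_2(f)=Ef((X,Y),I(X\in\hat G))$, and
$$E\frac1{2\ell}\sum_{i=1}^{2\ell}f(Z_i,\hat y_i)\le F_2(f)+\Gamma/2.\tag{9}$$
Taking for $f$ the misclassification loss and comparing $\hat y$ with $y^G$ in (3), we get
$$E\,R(\hat G)-R(G)\le\Gamma+E[\operatorname{pen}(y^G)-\operatorname{pen}(\hat y)].\tag{10}$$
Each coordinate of $T_k^\tau(\mathcal A_j,y^G)$ is a prediction at a point independent of the $4^k$ points used for training. Therefore
$$E\,\hat{\mathcal E}_k^\tau(y^G)\le\mathcal E_\tau(G,4^k).\tag{11}$$

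We need three lemmas, which are proved in Section 6.

**LEMMA 1.** *For any $G$ and $0\le q\le K$, let $D=E|\hat y-y^G|$ and $S=\sum_{k=q}^Ks_kEr_k(\hat y)$. Then $\Gamma\le9s_qD+27S$.*

**LEMMA 2.** *Assume* (5) *and let $0\le q\le K$. Put $y^*=y^{G^*}$, $\omega_k=(k-q+1)^2$ and*
$$H=E\frac1{2\ell}\sum_ih(X_i)I(\hat y_i\ne y_i^*),\qquad S^0=\sum_{k=q}^K\omega_ks_kE\,\hat{\mathcal E}_k^0(\hat y).$$
*Then $\Gamma\le H/4+171S^0+Cs_q^{1+\alpha}$, where $C$ depends only on $\alpha$ and $c_0$.*

**LEMMA 3.** *Let $t_*=\inf\{t\in[n^{-1/2},1):\varphi(t)\ge\varepsilon(nt^2)\}$, with $\inf\varnothing=1$. For $0<t\le1$ let $J(t)=\varepsilon(n)+\int_t^1\varepsilon(nu^2)\,du$. Then:*

(a) *$t\varepsilon(nt^2)\le J(t)$, and $tJ(t)$ is nondecreasing;*

(b) *$\varphi(t)\le\varepsilon(nt_*^2)$ for $t<t_*$, and $\varphi(t)\ge\varepsilon(nt^2)$ for $t_*<t<1$;*

(c) *$J(t_*)\le\psi_n(\varphi,\varepsilon)\le2J(t_*)$.*

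**PROOF OF THEOREM 3.** Let $\Delta$ be the left side of (7), let $D'=E\,d_\triangle(G_n^*,G)$, and let $S_G$ be the sum in (7). Since $\Delta\le D'$, we may assume $s_q\le1/60$.

Each $r_k$ is 1-Lipschitz for $|\cdot|$, and $\sum_{k<q}s_k\le s_q$. Use this for the levels $k<q$. For the levels $k\ge q$, use $r_k\le\hat{\mathcal E}_k^{1/3}$ and (11). This gives
$$E[\operatorname{pen}(y^G)-\operatorname{pen}(\hat y)]\le40s_qD+40S_G-40S .$$
By (10) and Lemma 1,
$$\Delta\le49s_qD-13S+40S_G.\tag{12}$$

Next apply (9) to $f((x,y),v)=I(v\ne I(x\in G))$. With Lemma 1 this yields $D\le D'+4.5s_qD+13.5S$. As $4.5s_q\le0.075$,
$$49s_qD\le53s_q(D'+13.5S)\le53s_qD'+12S .$$
Substitution in (12) proves (7). □

**PROOF OF COROLLARY 1.** We may assume $L_j\le n$. For any $t\in[n^{-1/2},1]$ there is $q\le K$ with $t/3\le s_q\le t$. Apply (7) with this $q$ and $G=G^*$, and then (4) with $u=120t$. Since $4^k=ns_k^2$, we obtain
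$$E\,d(G_n^*,G^*)\le C\Big[tP(h(X)<120t)+n^{-1/(1+\rho)}\sum_{k=q}^Ks_k^{(\rho-1)/(\rho+1)}+\frac{L_j}{nt}\Big].$$

If $\kappa=1$, take $t=c_0/120$, so that the first term vanishes. This choice is allowed except for boundedly many $n$, which are covered by enlarging $C$.

If $\kappa>1$, take $t=\max\{t_1,(L_j/n)^{1/(2+\alpha)}\}$ with $t_1=n^{-1/(2+\alpha+\alpha\rho)}$. By (5), the first and third terms are at most $Ct^{1+\alpha}$. The second is at most $Ct_1^{1+\alpha}$, $Cn^{-1/2}\log n$ or $Cn^{-1/(1+\rho)}$ according as $\rho<1$, $\rho=1$ or $\rho>1$. Finally,
$$\frac{1+\alpha}{2+\alpha+\alpha\rho}=\frac\kappa{2\kappa+\rho-1},\qquad\frac{1+\alpha}{2+\alpha}=\frac\kappa{2\kappa-1},\tag{13}$$
and $t_1^{1+\alpha}\le Cv_n(\kappa,\rho)$ in all three cases. □

**PROOF OF THEOREM 1.** Use (7) for the single rule $\mathcal A$ and $G=G^*$. Let $q$ be the largest $k\ge0$ with $s_k\le t_*/120$, and let $q=0$ if there is none. In both cases $q\le K$ and $s_q>t_*/240$. Lemma 3(a) therefore gives $J(s_q)\le J(s_q/2)\le480J(t_*)$.

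The sum in (7) is at most
$$A\sum_{k=q}^Ks_k\varepsilon(ns_k^2)\le2A\int_{s_q/2}^{s_K}\varepsilon(nu^2)\,du\le960AJ(t_*).$$

Consider the first term of (7). By Lemma 3(a) and (b), $t_*P(h(X)<t_*)\le J(t_*)$. If $s_q\le t_*/120$, then (4) with $u=t_*$ bounds the term by $\frac12E\,d(\hat G_n,G^*)+\frac12J(t_*)$. Otherwise $q=0$, and the term is at most $60s_0=60s_0\varepsilon(ns_0^2)\le60J(s_0)\le CJ(t_*)$. Lemma 3(c) completes the proof. □

**PROOF OF THEOREM 2.** Put $\varepsilon_k=\varepsilon(4^k)$ and $w_k=\varepsilon_k-\varepsilon_{k+1}$ for $k\ge0$. Then $\sum_{i\ge k}w_i=\varepsilon_k$, and the $w_k$ sum to 1. Let $P_X$ consist of disjoint blocks, where block $k$ has mass $w_k$ divided equally among $\lceil4^kw_k\rceil$ atoms. Each of these atoms has mass at most $4^{-k}$. Let $\mathcal A$ be the majority vote on each atom.

(a) By the Chernoff bound, the vote on an atom of mass $p$ is wrong or tied with probability at most $(1-p+2\sqrt2\,p/3)^m\le e^{-mp/18}$. Let $4^k\le m<4^{k+1}$. We split the blocks into three groups.

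- The blocks $i\ge k$ contribute at most $\varepsilon_k$ to the error.
- If $i<k$ and $w_i\ge4^{-i}/2$, the atoms of block $i$ have mass at least $4^{-i}/2$. Since $w_i\le4^{k-i}\varepsilon_k$, the block contributes at most $\varepsilon_k4^{k-i}\exp(-4^{k-i}/36)$. These terms sum to at most $C\varepsilon_k$.
- If $i<k$ and $w_i<4^{-i}/2$, the block has at most one atom and contributes at most $18\cdot4^{-k}$. Here $\varepsilon_{i+1}\ge\varepsilon_i/2$, because $\varepsilon_i\ge4^{-i}$. So the nondecreasing sequence $4^i\varepsilon_i$, which starts at 1, at least doubles at this step. There are thus at most $\log_2(4^k\varepsilon_k)\le4^k\varepsilon_k$ such blocks.

The total is at most $C\varepsilon_k\le4C\varepsilon(m)$.

(b) We use Assouad's method. Let $q$ be the smallest $k\ge0$ with $s_k=2^k/\sqrt n>t_*$. Set $h=\min(s_k,1)$ on block $k\ge q$, and $h=1$ elsewhere. For $t<1$, the probability $P(h(X)\le t)$ vanishes if $t<s_q$. Otherwise it is at most $\varepsilon_q=\varepsilon(ns_q^2)\le\varphi(s_q)\le\varphi(t)$, by Lemma 3(b). Thus (B1) holds.

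Let $\eta=(1\pm h)/2$, with independent uniform signs on the atoms. Fix an atom of mass $p$ in a block $k\ge q$, and condition on the other signs. The two possible laws of one observation have Hellinger affinity
$$1-p+p\sqrt{1-h^2}\ge1-ph^2\ge1-1/n .$$
For $n$ observations the affinity is at least $1/4$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So any classifier gets this sign wrong with probability at least $1/64$, and its average excess risk is at least
$$\frac1{64}\sum_{k\ge q}\min(s_k,1)w_k=\frac1{64}\int_0^1\sum_{k:\,s_k>\max(u,t_*)}w_k\,du\ge\frac1{256}\int_0^1\varepsilon\big(n\max(u,t_*)^2\big)\,du .$$
Here we used that the first $k$ in the inner sum has $s_k\le2\max(u,t_*)$, and that $\varepsilon(4m)\ge\varepsilon(m)/4$. The last integral is at least each of the two terms of $J(t_*)$. It is therefore at least $J(t_*)/2\ge\psi_n/4$.

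(c) Let $k$ be the smallest index with $\varepsilon_k\le\delta$. Fixing the trace of a set on the blocks $i<k$ defines a bracket of size at most $\delta$. Since $4^i\varepsilon_i=\varepsilon_i^{-\rho}\ge1$, these blocks contain at most $2\sum_{i<k}\varepsilon_i^{-\rho}\le C_\rho\delta^{-\rho}$ atoms. □

**PROOF OF THEOREM 4.** Write $n$ for the size of each subsample, which affects only $C$. We may assume $A\le n$ and $L_j\le n$. Put
$$t=\max\big\{(A/n)^{1/(2+\alpha+\alpha\rho)},(L_j/n)^{1/(2+\alpha)}\big\}\in[n^{-1/2},1],$$
and choose $q$ with $t/3\le s_q\le t$. Since $\rho<1$, we have $2\cdot4^{-1/(1+\rho)}<1$. Hence
$$S^*:=\sum_{k=q}^K\omega_ks_k\mathcal E_0(G^*,4^k)\le C\Big[t\Big(\frac A{nt^2}\Big)^{1/(1+\rho)}+\frac{L_j}{nt}\Big]\le Ct^{1+\alpha}.$$

Consider the classifier $G^{(q)}$, and let $\Delta=E\,d(G^{(q)},G^*)$. Inequality (9) with $f((x,y),v)=h(x)I(v\ne I(x\in G^*))$ gives $H\le\Delta+\Gamma/2$. Lemma 2 then yields
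$$\Gamma\le\tfrac27\Delta+196S^0+Ct^{1+\alpha}.$$
By (10) and (11), $\Delta\le\Gamma+200S^*-200S^0$. Therefore $\Delta\le Ct^{1+\alpha}$.

Now condition on the first subsample and apply Theorem 3 with $G=G^{(q)}$. For $k\ge q$, the rule $\mathcal A'_{k-q+1}$ returns exactly $G^{(q)}$ at sample size $4^k$. So the sum in (7) is at most
$$\sum_{k\ge q}\frac{L'_{k-q+1}}{ns_k}\le\frac C{nt}\le Ct^{1+\alpha}.$$
The triangle inequality, (4) with $u=120t$, and (5) give
$$60s_q\,d_\triangle(G_n^{**},G^{(q)})\le\tfrac12d(G_n^{**},G^*)+\tfrac12d(G^{(q)},G^*)+Ct^{1+\alpha}.$$
Taking expectations, we get $E\,d(G_n^{**},G^*)\le3\Delta+Ct^{1+\alpha}$. The theorem follows from (13). □

**PROOF OF PROPOSITION 1.** In this proof the labels are those of Definition 1 with $\tau=1/3$. Take a minimal cover of $\mathcal N$ by $\delta$-brackets $b=(G^L,G^U)$. Let $W=G^U\setminus G^L$ and $p_b=P_X((G^L\triangle G)\setminus W)$. Define $f_b(x,y)=-1$ for $x\in W$, and otherwise
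$$f_b(x,y)=I(y\ne I(x\in G^L))-I(y\ne I(x\in G)).$$
Every $G'$ in the bracket satisfies $m^{-1}\sum_{i\le m}f_b(X_i,Y_i)\le R_m(G')-R_m(G)$ and $d_\triangle(G',G)\le p_b+\delta$.

With $\lambda=\log\sqrt2$,
$$Ee^{-\lambda f_b}\le1+(\sqrt2-1)\delta-(1-2\sqrt2/3)p_b\le\exp(\delta/2-p_b/18).$$
Summing over the brackets and using Jensen's inequality gives
$$E\max_b\Big\{m(p_b/18-\delta/2)-\lambda\sum_{i\le m}f_b(X_i,Y_i)\Big\}\le\mathcal H_B(\delta).$$
Apply this to the bracket containing the empirical minimizer $\bar G$. We obtain
$$E\,d_\triangle(\bar G,G)\le10\delta+18\mathcal H_B(\delta)/m+18\lambda\,E[R_m(\bar G)-R_m(G)].$$
The last expectation is at most $E\inf_{G'\in\mathcal N}m^{-1}\sum_{i\le m}I(X_i\in G'\triangle G)$. Averaging over the $m$-element subsets of $\{1,\dots,n\}$ shows that this is at most $E\inf_{G'\in\mathcal N}d_{\triangle,e}(G',G)$. Take $\delta=m^{-1/(1+\rho)}$ and note that $18\lambda<7$. □

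## 6. Proofs of the lemmas

Let $\mathcal I$ denote mutual information. Lemmas 1 and 2 rest on the following chaining bound.

**LEMMA 4.** *Let $g_{q-1},g_q,\dots,g_K$ be random elements of $\{0,1\}^{2\ell}$, with $g_{q-1}$ a function of $Z$. Suppose that, for $q\le k\le K$,*
$$E|g_k-g_{k-1}|\le\beta_k,\qquad\mathcal I_k:=\mathcal I(\sigma;g_k\mid Z,g_q,\dots,g_{k-1})\le4^k\beta_k .$$
*Then $\Gamma\le9\sum_{k=q}^Ks_k\beta_k+6s_KE|\hat y-g_K|$.*

**PROOF.** Fix $f$. Put $b_i=f(Z_i,1)-f(Z_i,0)\in[-1,1]$ and
$$\xi(v)=\frac1\ell\sum_{i=1}^\ell\sigma_i(b_{i+\ell}v_{i+\ell}-b_iv_i).$$
Since $\sigma$ is independent of $Z$, we have $F_2(f)-F_1(f)=E\xi(\hat y)$ and $E\xi(g_{q-1})=0$.

For fixed $v\in\{-1,0,1\}^{2\ell}$ we have $\sum_i(b_{i+\ell}v_{i+\ell}-b_iv_i)^2\le4\ell|v|$. Hence
$$E\big(e^{\lambda\xi(v)}\mid Z\big)\le\exp(2\lambda^2|v|/\ell)\le\exp(4\lambda^2|v|/n).$$
For $\lambda=ns_k/4$ the last expression equals $\exp(\lambda s_k|v|)$. By the chain rule, $\mathcal I(\sigma;g_k-g_{k-1}\mid Z)\le\sum_{i=q}^k\mathcal I_i$. Lemma 5(a) of the Appendix, applied to $\lambda(\xi(v)-s_k|v|)$, now gives
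$$E\xi(g_k-g_{k-1})\le s_k\beta_k+\frac4{ns_k}\sum_{i=q}^k4^i\beta_i=s_k\beta_k+\frac4{s_k}\sum_{i=q}^ks_i^2\beta_i .$$
Sum over $k$ and use $\sum_{k\ge i}s_k^{-1}\le2/s_i$. This yields $E\xi(g_K)\le9\sum_ks_k\beta_k$.

Finally, $|\xi(\hat y-g_K)|\le2|\hat y-g_K|$ and $2\le6s_K$. Replacing $f$ by $1-f$ gives the bound for the opposite sign. □

**PROOF OF LEMMA 1.** Let $(z_k,j_k)$ attain the minima in (2) and (6) that define $r_k(\hat y)$. These are functions of $(Z,\sigma)$. Put $g_{q-1}=y^G$ and $g_k=T_k^{1/3}(\mathcal A_{j_k},z_k)$, with fresh draws and flips for each $k$. Let $u_{q-1}=D$, and $u_k=Er_k(\hat y)$ for $k\ge q$. Then $E|g_k-\hat y|\le u_k$, so $E|g_k-g_{k-1}|\le u_k+u_{k-1}$.

Given $Z$, the vector $g_k$ is determined by
$$W_k=(j_k,\ U,\ U',\ \text{the attached labels}).$$
We apply Lemma 5(b) to $W_k$, conditioning on $(Z,g_q,\dots,g_{k-1})$. The reference measure gives mass $e^{-L_j}$ to the index $j$, draws $(U,U')$ uniformly, and attaches the labels of $g_{k-1}$ flipped with probability $1/3$.

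The Kullback–Leibler divergence between the Bernoulli laws with parameters $1/3$ and $2/3$ is $\frac13\log2<\frac12$. On average, $z_k$ and $g_{k-1}$ differ at $2\cdot4^k|z_k-g_{k-1}|$ of the drawn indices. Therefore
$$4^{-k}\mathcal I_k\le E\big[4^{-k}L_{j_k}+|z_k-\hat y|\big]+E|\hat y-g_{k-1}|\le u_k+u_{k-1}.$$
Apply Lemma 4 with $\beta_k=u_k+u_{k-1}$. The coefficient of $s_qD$ is 9. The coefficient of $s_ku_k$ is 27 for $q\le k<K$ and 15 for $k=K$. □

**PROOF OF LEMMA 2.** Let $j_k$ attain the minimum in $\hat{\mathcal E}_k^0(\hat y)$. Put $g_{q-1}=y^*$ and $g_k=T_k^0(\mathcal A_{j_k},\hat y)$, with fresh draws for each $k$. Let $u_{q-1}=D=E|\hat y-y^*|$, and $u_k=E\,\hat{\mathcal E}_k^0(\hat y)$ for $k\ge q$. Again $E|g_k-\hat y|\le u_k$.

Use the reference measure of the previous proof with one change: the label $g_{k-1,i}$ is now flipped with probability $1/(1+e^{\lambda_i})$, where
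$$\lambda_i=\omega_k+\theta_kh(X_i)I(g_{k-1,i}=y_i^*),\qquad\theta_k=\frac{s_q}{288s_k^2}.$$
Minus the logarithm of the reference probability of the label $\hat y_i$ equals $\lambda_iI(\hat y_i\ne g_{k-1,i})+\log(1+e^{-\lambda_i})$. This is at most
$$\omega_kI(\hat y_i\ne g_{k-1,i})+\theta_kh(X_i)I(\hat y_i\ne y_i^*)+e^{-\omega_k}\big[e^{-\theta_kh(X_i)}+I(g_{k-1,i}\ne y_i^*)\big].$$
Sum over the $2\cdot4^k$ drawn indices, add $L_{j_k}$ and take expectations. Note that $E|g_{k-1}-y^*|\le u_{k-1}+D$ and $2e^{-\omega_k}\le1$. With $M_k=Ee^{-\theta_kh(X)}$, Lemma 5(b) gives
$$4^{-k}\mathcal I_k\le\beta_k:=u_k+(2\omega_k+1)u_{k-1}+2\theta_kH+2e^{-\omega_k}(M_k+D).$$
Also $\beta_k\ge u_k+u_{k-1}\ge E|g_k-g_{k-1}|$, so Lemma 4 applies. We collect the terms of its bound.

- For $k\ge q$, the coefficient of $s_ku_k$ is at most $27+36\omega_{k+1}\le171\omega_k$.
- The coefficient of $s_qD$ is at most $27+18\sum_{i\ge0}2^ie^{-(i+1)^2}\le35$.
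- The coefficient of $H$ is $18\sum_ks_k\theta_k\le1/8$.
- By (5), $M_k=\int_0^\infty e^{-v}P(h(X)\le v/\theta_k)\,dv\le C(4^{k-q}s_q)^\alpha$. Hence $18\sum_ks_ke^{-\omega_k}M_k\le Cs_q^{1+\alpha}$.

Finally, $uD\le H+uP(h(X)<u)$ for every $u>0$, as in (4). Taking $u=280s_q$ gives $35s_qD\le H/8+Cs_q^{1+\alpha}$, and the lemma follows. □

**PROOF OF LEMMA 3.** For $u\ge t$, regularity gives $\varepsilon(nu^2)\ge\varepsilon(nt^2)t^2/u^2$. Hence
$$J(t)\ge t^2\varepsilon(nt^2)\Big(1+\int_t^1u^{-2}du\Big)=t\varepsilon(nt^2).$$
The derivative of $tJ(t)$ is $J(t)-t\varepsilon(nt^2)\ge0$. This proves (a).

The first claim of (b) is trivial if $t_*=n^{-1/2}$. Otherwise $\varphi(t')<\varepsilon(nt'^2)$ for $n^{-1/2}\le t'<t_*$, and we let $t'\uparrow t_*$. The second claim follows from the monotonicity of $\varphi$ and $\varepsilon$.

By (b), $\psi_n-J(t_*)=\int_0^{t_*}\min\{\varphi(t),\varepsilon(nt^2)\}\,dt$, and this lies between 0 and $t_*\varepsilon(nt_*^2)$. Now (c) follows from (a). □

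## APPENDIX

We record two standard facts about mutual information.

**LEMMA 5.** *Let $W$ be a discrete random variable, and let $\sigma$ and $Z$ be as in Section 5.*

(a) *If $\Phi$ is bounded and $E(e^{\Phi(Z,\sigma,w)}\mid Z)\le1$ for every $w$, then $E\,\Phi(Z,\sigma,W)\le\mathcal I(\sigma;W\mid Z)$.*

(b) *For any random element $Z'$ and any kernel $\nu(\cdot|Z')$ of total mass at most 1,*
$$\mathcal I(\sigma;W\mid Z')\le E\log\frac{p(W|\sigma,Z')}{\nu(W|Z')},$$
*where $p$ denotes the conditional probabilities of $W$.*

**PROOF.** (a) By Jensen's inequality,
$$E\Big[\Phi(Z,\sigma,W)-\log\frac{p(W|\sigma,Z)}{p(W|Z)}\Big]\le\log E\sum_wp(w|Z)e^{\Phi(Z,\sigma,w)}\le0 .$$
(b) The right side minus the left side equals $E\log[p(W|Z')/\nu(W|Z')]$, which is nonnegative by Jensen's inequality. □

## REFERENCES

ALON, N., HANNEKE, S., HOLZMAN, R. and MORAN, S. (2021). A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

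ANGLUIN, D. and LAIRD, P. (1988). Learning from noisy examples. *Machine Learning* **2** 343–370.

ARLOT, S. and BARTLETT, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli* **17** 687–713.

ASADI, A. R. and ABBE, E. (2019). Chaining meets chain rule: Multilevel entropic regularization and training of neural nets. arXiv:1906.11148.

ASADI, A. R., ABBE, E. and VERDÚ, S. (2018). Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems* **31**.

AUDIBERT, J.-Y. (2004). Classification under polynomial entropy and margin assumptions and randomized estimators. Preprint, Univ. Paris 6/7.

AUDIBERT, J.-Y. and BOUSQUET, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **8** 863–889.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

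BLANCHARD, G. and MASSART, P. (2006). Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization." *Ann. Statist.* **34** 2664–2671.

CATONI, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* IMS, Beachwood, OH.

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671.

HANNEKE, S. and MORAN, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.

HANNEKE, S., WANG, H. and XU, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

HOPKINS, M., KANE, D. M., LOVETT, S. and MAHAJAN, G. (2024). Realizable learning is all you need. *TheoretiCS* **3**, Article 2.

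KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

LECUÉ, G. (2007). Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.* **35** 1698–1721.

MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

STEINKE, T. and ZAKYNTHINOU, L. (2020). Reasoning about generalization via conditional mutual information. In *Proc. 33rd Conference on Learning Theory*.

TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

TSYBAKOV, A. B. and VAN DE GEER, S. A. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33** 1203–1224.

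VAPNIK, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
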